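# Optimal Overlap for Switchback Experiments under Finite Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experimenters often run switchbacks when a treatment carries over for $m$ periods. The double machine learning (DML) analysis of Hays and Raghavan (2025) asks two things of such an experiment. Distant observations should be independent, and each arm should fill a window of $m+1$ periods with probability at least some $\zeta>0$. We study how large $\zeta$ can be for a stationary $k$-dependent design. We prove that a simple *timer* design maximizes the probability of every treated run, given the rate at which control runs decay, and that it is the only design that does. With $\theta=(k+1)/(k+2)$, the best $\zeta$ lies between $\theta^{m+k+1}$ and $\theta^{m+1}$ for all $k$ and $m$. For fixed $k$, it is asymptotic to $\sqrt2\,\theta^{m+k+3/2}$ as $m\to\infty$. We also obtain the optimal DML variance in this limit, and extend Terpai's theorem on the spectral radii of a graph and its complement to every range of dependence.

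## 1 Introduction

Treatments on platforms tend to outlast the period in which they are applied. A price change on a ride-sharing service moves drivers around a city for an hour. A promotion on a rental site removes listings for days. To learn what a full launch would do, the platform must hold one arm in place for as long as the carryover lasts.

Inference pulls in the opposite direction. Central limit theorems and variance estimators are simplest when distant assignments are independent, and independence makes long runs rare.

The shared-state framework of Hays and Raghavan (2025) imposes both requirements. Its switchback analysis uses finite dependence of the whole record, treatments included (their Assumption 2.1(b)), together with overlap at every time (their Assumption 5.1). To obtain overlap, they suggest fair coins on blocks with a random starting point. This makes the design stationary, but it destroys finite dependence, because the starting point is never forgotten. How much overlap can a design have if it is both stationary and finitely dependent?

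**Our contributions.** We formalize the question in Section 2. In Section 3, we prove an exact comparison theorem that identifies timer designs as the unique extremal designs. It gives the whole frontier between the decay rates of treated and control runs, for every range of dependence.

We then apply the theorem in two settings. In Section 4, we find the optimal overlap and the optimal DML variance within a factor $e$ for all parameters, and with the exact constant as the carryover grows. In Section 5, we show that a timer also performs well when outcomes are fixed and arbitrary. Its worst-case variance is about 20% below that of the optimal regular switchback of Bojinov, Simchi-Levi and Zhao (2023).

### 1.1 Related work

Our question connects the design of switchbacks with extremal problems for dependent sequences.

**Switchback design.** Bojinov et al. (2023) optimize over independent coins tossed at deterministic times. Hu (2026) optimizes the distribution of run lengths and shows that random durations can reduce worst-case error. Guo and Liang (2026) optimize Markovian assignments. We instead constrain the range of dependence and allow any stationary law.

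**Runs in finitely dependent sequences.** Janson (1984) and Alon and Feldheim (2014) study runs in sliding-window processes. Katz (1971) and Gandolfi, Keane and de Valk (1989) maximize the probability of a run of length two when $k=1$, given the marginal. Their maximizers are timers. For long runs, the only general upper bound we know keeps every $(k+1)$-th term and multiplies the marginals, as in Aurzada, Mukherjee and Zeitouni (2021). Our bound is exponentially smaller.

**Spectral radii of complementary graphs.** The closest result is due to Terpai (2011), who proved a conjecture of Nikiforov (2007). In our terms, it bounds the sum of the two decay rates for designs with $k=1$ that are generated by an undirected graph. Appendix B gives a fuller comparison.

## 2 Modeling Finitely Dependent Designs

A design is the law of a binary assignment sequence. We require that it look the same at every time, and that past and future be independent once $k$ periods are skipped. We measure it by how often it holds each arm fixed across a carryover window.

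### 2.1 Setting

**Notation.** Fix an integer $k\ge1$, and write
$$K=k+1,\qquad \theta=\frac{K}{K+1}.$$
The vector $(D_s,\dots,D_t)$ is denoted $D_{s:t}$, and $\mathbf 0,\mathbf 1$ are constant vectors. We write $u\sim v$ when $u/v\to1$.

**Model.** Let $\mathcal D_k$ be the set of laws of binary sequences $(D_t)_{t\in\mathbb Z}$ that satisfy the following assumption.

**Assumption 2.1.**

(a) *Stationarity:* the law is invariant under time shifts.

(b) *$k$-dependence:* for every $t$, $\mathcal F_t=\sigma(D_s:s\le t)$ is independent of $(D_s)_{s\ge t+K}$.

For $n\ge1$, define the run probabilities
$$a_n=P(D_{1:n}=\mathbf 1),\qquad b_n=P(D_{1:n}=\mathbf 0),$$
and set $a_n=b_n=1$ for $n\le0$. The decay rates $r_1=\lim a_n^{1/n}$ and $r_0=\lim b_n^{1/n}$ exist (Appendix A).

**Objective.** With carryover $m$, the exposure probabilities are $\pi_1=a_{m+1}$ and $\pi_0=b_{m+1}$. The optimal overlap is
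$$\zeta(k,m)=\sup_{\mathcal D_k}\min(\pi_0,\pi_1).$$

**Examples of designs.** Fair coins on a fixed grid of blocks of length $K$ satisfy (b) but not (a). Their exposure probabilities are of order $2^{-m/K}$. No design satisfying (b) has a better order. Indeed, a window contains $\lceil(m+1)/K\rceil$ independent assignments, so the product of its two exposure probabilities is at most $4^{-(m+1)/K}$.

Fair coins on blocks of length $\ell\ge2$ with a uniformly random start satisfy (a) but fail (b) for every $k$. Switches at times $s$ and $t$ are mutually exclusive unless $\ell$ divides $t-s$.

Any function of a sliding window of $K$ iid variables satisfies both conditions. The class $\mathcal D_k$ also contains laws with no such representation (Aaronson et al., 1989), and our bounds cover them too.

## 3 Timer Designs

The main result of this section is that the following rule is extremal in $\mathcal D_k$.

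> **Algorithm 1: Timer design with parameter $y\in(0,1)$.**
>
> 1. In each period, independently draw a trigger $\xi_t\sim\mathrm{Ber}(1-y)$.
> 2. Treat if a trigger fired in the last $K$ periods: $D_t=\max(\xi_{t-k},\dots,\xi_t)$.

Each trigger restarts a countdown, and the system returns to control when the countdown expires. The *mirrored* timer exchanges the two arms. Both belong to $\mathcal D_k$.

For the timer, $b_n=y^{n+k}$ when $n\ge1$. Conditioning on the last trigger at or before time $n$ shows that $a_n=c_n(y)$, where
$$c_n(y)=(1-y)\sum_{v=1}^K y^{v-1}c_{n-v}(y)\quad(n\ge1),\qquad c_n(y)=1\quad(n\le0).\tag{3.1}$$

**Theorem 3.1.** *Let $y\in(0,1)$, and suppose that a design in $\mathcal D_k$ satisfies $\sup_{j\ge1}b_j^{1/j}\ge y$. Then*
$$a_n\le c_n(y)\qquad\text{for every }n\ge1.$$
*If equality holds for a single $n\ge1$, the design is the timer with parameter $y$.*

The timer itself satisfies the hypothesis. One design is therefore optimal at all run lengths at once.

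The proof rests on the following observation. Place a treated run and a control run $k$ periods apart. They are independent, so the probability of seeing both is known exactly. When both occur, the treated run must end by the time the control run begins. Persistent control runs thus force treated runs to end at a definite rate.

To describe the resulting frontier, let $S_j(x,y)=\sum_{i=0}^j x^iy^{j-i}$.

**Corollary 3.2.** *For every design in $\mathcal D_k$ and all $i,j\ge1$, the pair $(x,y)=(a_i^{1/i},b_j^{1/j})$ satisfies*
$$S_{k+1}(x,y)\le S_k(x,y),\qquad\text{and hence}\qquad x+y\le2\theta.\tag{3.2}$$
*So does $(r_1,r_0)$. Every point of the curve $S_{k+1}=S_k$ in $(0,1)^2$ is the pair of decay rates of a timer.*

On a fixed grid, each additional $K$ periods of carryover divide the overlap by $2$. For the best stationary design, the corresponding factor is $(1+1/K)^K$. It equals $9/4$ when $k=1$ and increases to $e$.

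**Applying the theorem.** Any construction that produces a stationary $k$-dependent sequence inherits (3.2). Before returning to experiments, we record two consequences. Here $\rho$ denotes the spectral radius.

**Corollary 3.3.**

(a) *If two nonnegative $N\times N$ matrices $A,B$ sum to the all-ones matrix, then*
$$\rho(A)^2+\rho(A)\rho(B)+\rho(B)^2\le N\big(\rho(A)+\rho(B)\big).$$

(b) *If two subshifts on $N$ letters share no word of length $K$, their topological entropies satisfy $e^{h_0}+e^{h_1}\le 2NK/(K+1)$. Equality is possible whenever $K+1$ divides $N$.*

Part (a) implies $\rho(A)+\rho(B)\le4N/3$. Taking $A$ to be the identity plus the adjacency matrix of a graph $G$ recovers Terpai's bound $\rho(G)+\rho(\overline G)\le4N/3-1$.

## 4 Optimal Overlap for Double Machine Learning

We now apply Theorem 3.1 to estimation of the global average treatment effect (GATE).

### 4.1 Model, estimand and estimator

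We use the switchback model of Hays and Raghavan (2025). Covariates $X_t$ are iid and independent of the design. The shared state $H_t$ holds the previous $m$ covariates and assignments, and
$$Y_t=f^*(D_t,X_t,H_t)+\tilde Y_t.$$
We take $\tilde Y_t$ to be a conditionally centered function of $(D_t,X_t,H_t)$ and fresh iid noise. Its conditional variance is $\sigma_d^2>0$ when the whole window receives arm $d$. Under any design in $\mathcal D_k$, the records $(X_t,D_t,H_t,Y_t)$ are then $(k+m)$-dependent.

Let $f_t(d)$ be the value of $f^*$ when all assignments in the window are set to $d$. Let $I_t^d$ indicate that $D_{t-m}=\dots=D_t=d$. The GATE is $\mathbb E[f_t(1)-f_t(0)]$. At the true regression function, their estimator is
$$\hat\psi=\frac1T\sum_{t=1}^T\left[f_t(1)-f_t(0)+\left(\frac{I^1_t}{\pi_1}-\frac{I^0_t}{\pi_0}\right)\tilde Y_t\right].$$
Conditioning on covariates and assignments shows that $T\operatorname{Var}(\hat\psi)$ is a term that does not depend on the design, plus
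$$V=\frac{\sigma_1^2}{\pi_1}+\frac{\sigma_0^2}{\pi_0}.$$

### 4.2 Optimal designs

Our first result holds for all $k$ and $m$.

**Theorem 4.1.** *Every design in $\mathcal D_k$ has $\pi_0\pi_1\le\theta^{2m+2}$, and the timer with $y=\theta$ has $\pi_0,\pi_1\ge\theta^{m+k+1}$. Hence*
$$\theta^{m+k+1}\le\zeta(k,m)\le\theta^{m+1}.$$
*Moreover, for every design in $\mathcal D_k$ there is a timer, possibly mirrored, with exposure probabilities at least $\theta^k\pi_0$ and $\theta^k\pi_1$.*

Since $\theta^k>1/e$, timers minimize $V$ within a factor $e$, whatever the two variances are. The choice $y=\theta$ does not involve $m$. Its overlap therefore stays near-optimal if the analyst later lengthens the carryover window.

The next result removes the constant-factor gap for long carryover.

**Theorem 4.2.** *Fix $k$. As $m\to\infty$,*
$$\sup_{\mathcal D_k}\pi_0\pi_1\sim2\theta^{2m+2k+3},\qquad \zeta(k,m)\sim\sqrt2\,\theta^{m+k+3/2},\qquad \inf_{\mathcal D_k}V\sim\frac{\sqrt2\,\sigma_0\sigma_1}{\theta^{m+k+3/2}}.$$
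*Timers with $y=\theta(1+h/m)$ attain all three. Any fixed $h$ attains the first, $e^{2h}=2\theta$ attains the second, and $e^{2h}=2\theta\sigma_0^2/\sigma_1^2$ attains the third.*

This requires more than Theorem 3.1. A competing design could give up a constant factor in one arm in the hope of gaining a larger factor in the other. We rule this out with a second inequality, which counts the short control runs that can separate two long treated runs.

## 5 Worst-Case Variance with Fixed Outcomes

Finite dependence also protects the experimenter when no outcome model is available. In this section we evaluate timers in that setting.

### 5.1 Model, estimand and estimator

Following Bojinov et al. (2023), let the potential outcomes $Y_t(d_{t-m:t})\in[-M,M]$ be fixed. The estimand is $T^{-1}\sum_t[Y_t(\mathbf 1)-Y_t(\mathbf 0)]$. The Horvitz–Thompson estimator is
$$\hat\psi^{\mathrm{HT}}=\frac1T\sum_{t=1}^T\left(\frac{I^1_t}{\pi_1}-\frac{I^0_t}{\pi_0}\right)Y_t.$$
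Under any design in $\mathcal D_k$ with positive overlap, it is unbiased and its summands are $(k+m)$-dependent. Its variance is therefore $O(1/T)$, uniformly over outcomes.

The random-start design has no such guarantee. Take $\ell>m\ge1$, $Y_t(\mathbf 0)=0$, and $Y_t(\mathbf 1)=\mathbb 1\{\ell\text{ divides }t\}$. Here $\pi_1=1/2-m/(4\ell)$. Depending on the start, the estimator converges to $1/(2\ell\pi_1)$ or to $1/(4\ell\pi_1)$, while the estimand converges to $1/\ell$. Conditioning the weights on the start repairs this, but amounts to analyzing a fixed grid.

### 5.2 Design comparison

The minimax regular design of Bojinov et al. (2023, Theorem 2) tosses a fair coin every $m$ periods, apart from the two ends of the experiment. Its worst-case variance is $(16+o(1))\,mM^2/T$.

**Proposition 5.1.** *For the timer with $K=\lceil3m/2\rceil$ and $y^K=1/2$,*
$$\lim_{m\to\infty}\ \lim_{T\to\infty}\ \frac{T}{mM^2}\sup_{Y}\operatorname{Var}(\hat\psi^{\mathrm{HT}})=12.81\ldots$$
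*Its exposure probabilities converge to $\pi_0=0.314\ldots$ and $\pi_1=0.268\ldots$*

The regular design has exposure probabilities $1/4$, so this timer improves on it in both variance and overlap. It uses a range of dependence that is 50% longer. We do not claim that it is minimax.

## 6 Discussion

Stationarity and finite dependence limit the overlap of a switchback, and timer designs reach that limit. They treat the two arms differently even when the objective is symmetric. One arm has a minimum duration, and the other has geometric durations.

We have not determined $\zeta(k,m)$ exactly at each finite $m$, and our proof of Theorem 4.2 is not uniform in $k$. We know of no design that beats the best timer. It would also be useful to find the optimum for more than two arms, and for designs that must be symmetric in the arms. For $k=1$, the sign of a two-term Gaussian moving sum is symmetric and has decay rate $2/\pi$ (Majumdar and Dhar, 2001), against our upper bound of $2/3$.

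## A Background

**Decay rates.** Dropping $k$ periods from the middle of a run gives
$$b_{i+j+k}\le b_ib_j\qquad(i,j\ge1).\tag{A.1}$$
Thus $N\mapsto b_{N-k}$ is submultiplicative on $N\ge K$. By Fekete's lemma, $r_0$ exists and $b_n\ge r_0^{n+k}$ for all $n\ge1$. The same holds for the treated arm.

**The treated rate of a timer.** For $y\in(0,1)$, let $g(y)$ be the positive solution $x$ of
$$(1-y)\sum_{v=1}^K y^{v-1}x^{-v}=1.\tag{A.2}$$
The left side decreases strictly in $x$, tends to infinity at $0$, and equals $1-y^K$ at $1$. So the solution is unique and lies in $(0,1)$.

**Lemma A.1.**

(a) *For $x\ge0$, we have $x\le g(y)$ if and only if $S_K(x,y)\le S_k(x,y)$, and the equality cases coincide.*

(b) *If $x,y\ge0$ and $S_K\le S_k$, then $x+y\le2\theta$. In particular, $y\,g(y)\le\theta^2$.*

(c) *The function $g$ is smooth, with $g(\theta)=\theta$ and $g'(\theta)=-1$.*

(d) *For $n\ge-k$, we have $g(y)^{n+k}\le c_n(y)\le g(y)^n$.*

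*Proof.* (a) The condition $x\le g(y)$ reads $x^K\le(1-y)S_k$, and $S_K=x^K+yS_k$.

(b) Let $Z$ be uniform between $x$ and $y$, so that $S_j=(j+1)\mathbb EZ^j$. Since $\mathbb EZ^K\ge\mathbb EZ\,\mathbb EZ^k$, the hypothesis gives $\mathbb EZ\le K/(K+1)$.

(c) At $x=y=\theta$, each of the $K$ terms in (A.2) equals $1/K$. Both partial derivatives of the left side equal $-(K+1)/(2\theta)$ there. The $x$-derivative is negative everywhere, so the implicit function theorem applies.

(d) The bounds hold for $-k\le n\le0$, and all three sequences satisfy the recursion in (3.1). ∎

**Subaveraging sequences.** Call a nonnegative sequence *subaveraging* if $w_j\le K^{-1}\sum_{v=1}^Kw_{j-v}$ whenever all of these terms are defined. The convergence in part (a) of the next lemma is due to Copson (1970).

**Lemma A.2.** *Let $(w_j)$ be subaveraging.*

(a) *If it is indexed by $j>p$, it converges, and*
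$$\lim_{j\to\infty}w_j\le\frac{2}{K(K+1)}\sum_{l=1}^K l\,w_{p+l}.$$
*Equality holds if each term equals the average of its $K$ predecessors.*

(b) *If it is indexed by $j\le0$ and bounded, then $w_j\to\sup_i w_i$ as $j\to-\infty$.*

*Proof.* The window maxima $\mu_j=\max(w_{j-k},\dots,w_j)$ are nonincreasing in $j$. Each of $w_{j+1},\dots,w_{j+K}$ is at most an average of $w_j$ and $k$ terms bounded by $\mu_j$. Hence
$$0\le\mu_j-w_j\le K(\mu_j-\mu_{j+K}).$$
So $w_j$ and $\mu_j$ have the same limit at the infinite end. This proves (b) and the convergence in (a).

Next, the sums $\Sigma_j=\sum_{l=1}^Kl\,w_{j+l}$ satisfy
$$\Sigma_{j+1}-\Sigma_j=Kw_{j+K+1}-\sum_{l=1}^Kw_{j+l}\le0.$$
This gives the bound in (a) and its equality case. ∎

We will also use the identity
$$\sum_{j=l+1}^Kj\,\theta^{-j}=(K+1)(K-l)\,\theta^{-l}\qquad(0\le l\le K).\tag{A.3}$$
Both sides vanish at $l=K$, and both increase by $l\theta^{-l}$ when $l$ is replaced by $l-1$.

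## B Additional Related Work

*Comparison to Hays and Raghavan (2025).* They prove asymptotic normality for a given design, and we optimize over designs. The example in Section 5.1 uses periodic outcomes, which their iid covariates exclude. It explains the value of finite dependence and does not contradict their conclusion.

*Comparison to Terpai (2011) and Cheng and Weng (2025).* Both papers concern undirected graphs. Cheng and Weng find the exact maximum of $\rho(G)+\rho(\overline G)$ for each number of vertices, which improves the additive constant that Corollary 3.3 gives. Our results need no matrix representation. They hold for every $k$, describe the whole frontier, and control runs of finite length.

*Comparison to Shearer (1985) and Liggett, Schonmann and Stacey (1997).* We borrow from local lemma arguments the step of discarding $k$ neighboring terms to gain independence. Those arguments bound the probability of a run from below, using the marginals. We bound it from above, using runs of the other symbol.

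## C Further details and proofs for Section 3

The proof of Theorem 3.1 has two parts. Lemma C.1 turns persistent control runs into a renewal inequality for treated runs. Lemma C.2 identifies the equality case.

Say that a design has *property $L_1(y)$* if the following holds for every $t$. Whenever $E_0\supseteq E_1\supseteq\dots\supseteq E_K$ are events depending on finitely many assignments, with $E_u\in\mathcal F_{t+u}$ and $E_K\subseteq\{D_{t+K}=1\}$, we have
$$P(E_K)\le(1-y)\sum_{v=1}^Ky^{v-1}P(E_{K-v}).\tag{C.1}$$
Property $L_0(y)$ is the same statement with the arms exchanged. Both properties are preserved when the designs converge weakly and $y$ converges.

Take $t=n-K$ and $E_u=\{D_s=1\text{ for all }1\le s\le t+u\}$. Then $L_1(y)$ implies
$$a_n\le(1-y)\sum_{v=1}^Ky^{v-1}a_{n-v}\qquad(n\ge1).\tag{C.2}$$

*Proof of Theorem 3.1.* Let $0<y'<y$, and choose $q\ge1$ with $b_q\ge(y')^q$. For $0\le v\le k$, monotonicity of $b$ gives
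$$b_{q-v}(y')^{-(q-v)}\ge(y')^v=b_{-v}(y')^{v}.$$
Lemma C.1 with $p=0$ yields $L_1(y')$. Letting $y'\uparrow y$ yields $L_1(y)$. Induction using (C.2) and (3.1) now gives $a_n\le c_n(y)$.

The same two relations give $c_n-a_n\ge(1-y)(c_{n-1}-a_{n-1})$. Equality at one $n\ge1$ therefore forces $a_1=c_1(y)=1-y^K$, and Lemma C.2 applies. ∎

The first lemma makes the two-run observation of Section 3 precise. Summing over the length of the control run removes all reference to that run.

**Lemma C.1.** *Let $y\in(0,1)$ and $\beta_j=b_jy^{-j}$. Suppose that there are integers $0\le p<q$ with $b_q>0$ and $\beta_{q-v}\ge\beta_{p-v}$ for $0\le v\le k$. Then $L_1(y)$ holds.*

*Proof.* Write $e_u=P(E_u)$. For $j\ge1$, let $Z$ be the event that $D$ vanishes on $[t+K,\,t+K+j-1]$. By $k$-dependence, $P(E_0\cap Z)=e_0b_j$.

The event $Z$ is disjoint from $E_K$, so $E_0\cap Z$ is covered by the events $E_{u-1}\setminus E_u$ for $1\le u\le K$. The $u$-th of these is in $\mathcal F_{t+u}$. It is therefore independent of the last $(j-u)_+$ assignments specified by $Z$. Thus
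$$e_0b_j\le\sum_{u=1}^K(e_{u-1}-e_u)\,b_{j-u}.\tag{C.3}$$

Multiply by $y^{-j}$ and sum over $p<j\le q$. Let $\Gamma=\sum_{p<j\le q}\beta_j>0$. The hypothesis gives
$$\sum_{p<j\le q}\beta_{j-u}=\Gamma+\sum_{v=0}^{u-1}(\beta_{p-v}-\beta_{q-v})\le\Gamma.$$
Since $e_{u-1}\ge e_u$, we may use this bound and divide by $\Gamma$. We obtain
$$e_0\le\sum_{u=1}^K(e_{u-1}-e_u)y^{-u}.$$
Collecting terms gives $e_Ky^{-K}\le(1-y)\sum_{u=0}^ke_uy^{-u-1}$, which is (C.1). ∎

The second lemma shows that, in the equality case, a treated period never falls between two nearby control periods. This determines the law.

**Lemma C.2.** *If $b_1=y^K$ and $\sup_jb_j^{1/j}\ge y$, the design is the timer with parameter $y$.*

*Proof.* First, $b_2<b_1$. Otherwise a zero is never followed by a one, and $b_{K+1}=b_1$ contradicts (A.1). Hence $b_i<y^i$ for $1\le i\le K$. Since $b_{j+K}\le b_jy^K$, it follows that $b_j<y^j$ for every $j\ge1$.

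The supremum is therefore approached only as $j\to\infty$, so $r_0=y$. Consequently
$$b_{K+1}\ge y^{2K}=P(D_0=D_K=0).$$
This means that, almost surely, two zeros at distance $K$ have only zeros between them. So (A.1) is an equality. For $N\ge K$ we get $b_{N-k}^K=b_{NK-k}=b_1^N$, that is, $b_n=y^{n+k}$ for $n\ge1$.

Now let $1\le j<K$. If $D_0=D_j=D_{j+K}=0$, then $D$ vanishes on $[j,j+K]$. This interval contains $K$, so $D$ also vanishes on $[0,K]$. Hence
$$P(D_0=D_j=0)\,b_1=b_{j+K+1}=b_{j+1}b_1.$$
Thus two zeros at any distance up to $K$ have only zeros between them.

Finally, split a finite set $F\subset\mathbb Z$ into clusters wherever consecutive elements differ by more than $K$. Then $P(D_t=0\text{ for all }t\in F)$ is the product over clusters of $y^{n+k}$, where $n$ is the number of periods that the cluster spans. The timer has the same probabilities, and they determine the law by inclusion–exclusion. ∎

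*Proof of Corollary 3.2.* If $y=0$, the first inequality reads $x^K\le x^k$. If $y=1$, then $x=0$ and it is an equality. Otherwise, Theorem 3.1 and Lemma A.1(d) give $x\le g(y)$, and Lemma A.1(a) applies. Part (b) of that lemma gives $x+y\le2\theta$.

Taking limits proves the claim for $(r_1,r_0)$. By Lemma A.1(d), the timer has rates $(g(y),y)$, and by part (a) these trace the curve. ∎

*Proof of Corollary 3.3.* Let $U_t$ be iid and uniform on $N$ letters.

(a) Using independent coins, set $D_t=1$ with probability $A_{U_{t-1}U_t}$. This design is in $\mathcal D_1$, and $a_n=N^{-n-1}\mathbf 1^\top A^n\mathbf 1$. Gelfand's formula gives $r_1=\rho(A)/N$, and likewise $r_0=\rho(B)/N$. Now apply Corollary 3.2.

(b) Set $D_t=1$ exactly when $U_{t-k:t}$ is a word of the subshift with entropy $h_1$. Counting words gives $r_d\ge e^{h_d}/N$, and Corollary 3.2 gives the bound. For equality, choose $\theta N$ of the letters. Take the full shift on them, and the subshift that forbids $K$ of them in a row. These correspond to the two arms of the timer with $y=\theta$. ∎

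## D Further details and proofs for Section 4

Write $n=m+1$. Theorem 4.1 follows directly from the comparison theorem. For Theorem 4.2, Lemma D.1 bounds the product of the two leading constants at the critical rate $\theta$. Lemma D.2 transfers that bound to designs that change with $n$.

*Proof of Theorem 4.1.* Corollary 3.2 and the AM–GM inequality give $a_nb_n\le\theta^{2n}$. The timer with $y=\theta$ has $b_n=\theta^{n+k}$, and $a_n\ge\theta^{n+k}$ by Lemma A.1(d).

This also proves the last claim for designs with $a_n,b_n\le\theta^n$. Otherwise, exchange the arms if necessary so that $y=b_n^{1/n}>\theta$. If $y<1$, the timer with this parameter has treated probability $c_n(y)\ge a_n$ and control probability $y^kb_n\ge\theta^kb_n$. If $y=1$, then $a_n=0$, and any timer with parameter close enough to $1$ suffices. ∎

*Proof of Theorem 4.2.* Lemma D.2 gives the upper bound on $\pi_0\pi_1$. The corresponding bounds on $\zeta$ and $V$ follow from
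$$\min(\pi_0,\pi_1)\le\sqrt{\pi_0\pi_1},\qquad V\ge\frac{2\sigma_0\sigma_1}{\sqrt{\pi_0\pi_1}}.$$

It remains to evaluate the timers. For $j\ge1$, the term $c_j(\theta)\theta^{-j}$ is the average of its $K$ predecessors. Lemma A.2(a) with $p=-K$, together with (A.3), gives
$$\lim_{j\to\infty}c_j(\theta)\theta^{-j}=\frac{2}{K(K+1)}\sum_{l=1}^Kl\,\theta^{K-l}=2\theta^K.$$

For general $y$, (A.2) shows that $c_j(y)g(y)^{-j}$ is a convex combination of its $K$ predecessors. All later terms thus lie between the smallest and largest of any $K$ consecutive terms. Fix a late block of $K$ terms and use continuity in $y$. This shows that $c_n(y)g(y)^{-n}\to2\theta^K$ whenever $n\to\infty$ and $y\to\theta$.

For $y=\theta(1+h/m)$, Lemma A.1(c) now gives
$$\pi_0\sim e^h\theta^{n+k},\qquad\pi_1\sim2e^{-h}\theta^{n+k+1}.$$
The product is as claimed, and $\pi_0/\pi_1\to e^{2h}/(2\theta)$. The stated values of $h$ make the two inequalities above asymptotic equalities. ∎

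The next lemma examines the control run that follows a long treated run. A large constant in the treated arm forces many of these control runs to be short. That leaves fewer of them to become long.

**Lemma D.1.** *Suppose that a design in $\mathcal D_k$ has properties $L_0(\theta)$ and $L_1(\theta)$. Then $A=\lim a_j\theta^{-j}$ and $B=\lim b_j\theta^{-j}$ exist, and $AB\le2\theta^{2k+1}$.*

*Proof.* Both sequences are subaveraging by (C.2), so both converge. We may assume that $A>0$.

For $i,j\ge1$, let $s_{i,j}$ be the probability of $i$ ones followed by $j$ zeros. Fix a Banach limit $\operatorname{LIM}$, that is, a positive, linear, shift-invariant extension of the limit to bounded sequences. Since $s_{i,j}\le a_i$, we may define
$$z_j=\operatorname{LIM}_i\ \theta^{-i}s_{i,j}.$$
From $s_{i,1}=a_i-a_{i+1}$ we get $z_1=A/(K+1)$.

*Step 1: two treated runs.* Consider the event that $D=1$ on $[1,i]$ and on $[i+K,\,i+K+j-1]$, with at least one zero between them. Its probability is $a_ia_j-a_{i+j+k}$.

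Say that the first zero is at $i+u$ and begins a control run of exactly $l$ periods. Then $u,l\ge1$ and $u+l\le K$. The pattern up to time $i+u+l$ is independent of the last $(j-u-l)_+$ ones. Therefore
$$a_ia_j-a_{i+j+k}\le\sum_{l=1}^k\sum_{u=1}^{K-l}(s_{i+u-1,l}-s_{i+u-1,l+1})\,a_{j-u-l}.$$
Multiply by $\theta^{-i-j}$, let $j\to\infty$, and divide by $A$. Applying $\operatorname{LIM}_i$ then gives
$$\theta(A-\theta^k)\le\sum_{l=1}^k(K-l)\,\theta^{-l}(z_l-z_{l+1}).\tag{D.1}$$

*Step 2: the length of the control run.* Apply $L_0(\theta)$ to the events "$i$ ones followed by $j+u$ zeros", for $0\le u\le K$. Multiply by $\theta^{-i}$ and apply $\operatorname{LIM}_i$. This shows that $(z_j\theta^{-j})_{j\ge1}$ is subaveraging. Call its limit $z_*$.

Summation by parts, (A.3) and (D.1) give
$$\begin{aligned}\sum_{j=1}^Kj\,\theta^{-j}z_j&=K(K+1)z_1-(K+1)\sum_{l=1}^k(K-l)\theta^{-l}(z_l-z_{l+1})\\&\le KA-K(A-\theta^k)=K\theta^k.\end{aligned}$$
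By Lemma A.2(a),
$$z_*\le\frac{2\theta^k}{K+1}.\tag{D.2}$$

*Step 3: a treated run and a control run.* Repeat the derivation of (C.3) with $t=i$ and $E_u=\{D_{1:i+u}=\mathbf 1\}$. This time keep the contribution of $u=K$ exactly. It is $s_{i+k,j}$, so
$$a_ib_j\le s_{i+k,j}+\sum_{u=1}^k(a_{i+u-1}-a_{i+u})\,b_{j-u}.$$
Multiply by $\theta^{-i-j}$, apply $\operatorname{LIM}_i$, and let $j\to\infty$. Since $(1-\theta)/\theta=1/K$, we obtain
$$AB\le\theta^kz_*+\frac kK\,AB.$$
Thus $AB\le K\theta^kz_*$, and (D.2) completes the proof. ∎

The last lemma uses compactness. A weak limit only sees runs of bounded length, so we apply Lemma C.1 a second time to connect those runs with runs of length $n$.

**Lemma D.2.** $\displaystyle\limsup_{n\to\infty}\ \sup_{\mathcal D_k}\ a_nb_n\theta^{-2n}\le2\theta^{2k+1}.$

*Proof.* Call the left side $\Lambda$. It is at most $1$ by Theorem 4.1, and we may assume that it is positive. Along a subsequence of $n$, choose designs $P_n$ with $a_nb_n\theta^{-2n}\to\Lambda$. Run probabilities below refer to $P_n$ unless stated otherwise.

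*Step 1: runs of bounded length.* Put $x_n=a_n^{1/n}$ and $y_n=b_n^{1/n}$. We have $x_ny_n\to\theta^2$ and $x_n+y_n\le2\theta$, so both tend to $\theta$. The proof of Theorem 3.1 shows that $P_n$ has properties $L_1(y_n)$ and $L_0(x_n)$.

Pass to a weakly convergent subsequence. Stationarity and $k$-dependence are closed conditions on cylinder probabilities. The limit is therefore in $\mathcal D_k$, and it has properties $L_0(\theta)$ and $L_1(\theta)$. Let $A$ and $B$ be its constants from Lemma D.1.

Fix $\varepsilon>0$. Choose $p\ge K$ so that, in the limit design, $a_j\theta^{-j}<A+\varepsilon$ and $b_j\theta^{-j}<B+\varepsilon$ for $p-k\le j\le p$. Define $y=y(n)$ by
$$b_n=(B+2\varepsilon)\,y^n.\tag{D.3}$$
Then $y\to\theta$ and $g(y)\to\theta$. For large $n$, the design $P_n$ therefore satisfies
$$a_j\,g(y)^{-j}<A+\varepsilon,\qquad b_j\,y^{-j}<B+\varepsilon\qquad(p-k\le j\le p).\tag{D.4}$$

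*Step 2: runs of length near $n$.* For fixed $i\le0$, consider the ratio $\theta^{-i}b_{n+i}/b_n$. Theorem 3.1 with the arms exchanged, together with Lemma A.1(d), gives $b_{n+i}\le g(x_n)^{n+i}$. Lemma A.1(b) gives $g(x_n)^n\le\theta^{2n}/a_n$. Since $g(x_n)\to\theta$, the ratio has limit superior at most $1/\Lambda$.

Pass to a further subsequence along which the ratio converges to a limit $\eta_i$ for every $i\le0$. The sequence $(\eta_i)$ is bounded and has $\eta_0=1$. It is subaveraging, by property $L_0(x_n)$ and $x_n\to\theta$. By Lemma A.2(b), there is an $i_0\le0$ such that
$$\eta_{i_0-v}>\frac{B+\varepsilon}{B+2\varepsilon}\qquad(0\le v\le k).$$
Set $q=n+i_0$. By (D.3),
$$b_{q-v}\,y^{-(q-v)}\longrightarrow(B+2\varepsilon)\,\eta_{i_0-v}>B+\varepsilon\qquad(0\le v\le k).\tag{D.5}$$

*Step 3: connecting the two.* By (D.4), (D.5) and Lemma C.1, $P_n$ has property $L_1(y)$ for large $n$. Then (C.2) and (A.2) show that $a_jg(y)^{-j}$ is at most a convex combination of its $K$ predecessors. Starting from (D.4), we get $a_n\le(A+\varepsilon)g(y)^n$. Hence
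$$a_nb_n\le(A+\varepsilon)(B+2\varepsilon)\big(y\,g(y)\big)^n\le(A+\varepsilon)(B+2\varepsilon)\,\theta^{2n}.$$
Let $n\to\infty$ and then $\varepsilon\to0$. This gives $\Lambda\le AB\le2\theta^{2k+1}$. ∎

## E Further details and proofs for Section 5

We first identify the worst outcomes, and then compute the variance by cutting time at the triggers.

*Proof of Proposition 5.1.* The variables $I_t^1$ and $-I_t^0$ are increasing functions of the independent triggers. By the inequality of Harris (1960), any two such functions have nonnegative covariance. The variance of $\hat\psi^{\mathrm{HT}}$ is thus a quadratic form in the potential outcomes with nonnegative coefficients. Its maximum is $M^2T^{-2}\operatorname{Var}(Q_T)$, where
$$Q_T=\sum_{t=1}^T\left(\frac{I^1_t}{\pi_1}-\frac{I^0_t}{\pi_0}\right).$$

Let $G_t$ be the time from $t$ to the next trigger strictly after $t$. It is distributed as $G$, where $P(G>j)=y^j$. A cycle between triggers of length $G>K$ contains a control run of $G-K$ periods. This run contains $(G-K-m)_+$ windows and meets $G-K+m$ windows. No window meets two control runs, because treated runs last at least $K\ge m$ periods.

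Count the all-treated windows by subtracting those that meet a control run. A cycle then contributes
$$R(G)=\begin{cases}G/\pi_1,&G\le K,\\ (K-m)/\pi_1-(G-K-m)_+/\pi_0,&G>K.\end{cases}$$
The difference between $Q_T$ and $\sum_{t=1}^T\xi_tR(G_t)$ comes only from cycles within $m+1$ periods of the two ends. It is bounded in $L^2$, uniformly in $T$.

Since $\mathbb EQ_T=0$, it follows that $\mathbb ER(G)=0$. The terms $\xi_tR(G_t)$ are uncorrelated. Indeed, when $\xi_t=1$, all earlier terms are determined by the triggers up to $t$, and $G_t$ is independent of these. Therefore
$$T^{-1}\operatorname{Var}(Q_T)\longrightarrow(1-y)\,\mathbb ER(G)^2.$$

Now let $m\to\infty$ and put $\lambda=\tfrac23\ln2$. Then $m(1-y)\to\lambda$, and $G/m$ converges, with all moments, to an exponential variable of rate $\lambda$. The exposure probabilities satisfy
$$\pi_0=y^{K+m}\to p_0=2^{-5/3},\qquad\pi_1=1-y^K\big(1+m(1-y)\big)\to p_1=\frac{1-\lambda}2.$$
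Integrating against the exponential density gives
$$\frac{(1-y)\,\mathbb ER(G)^2}{m}\longrightarrow\frac2{\lambda p_0}-\frac1{p_1}+\frac1{p_1^2}\left(\frac{1-\ln2-\frac12\ln^22}{\lambda}+\frac\lambda8\right)=12.81\ldots$$
∎
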